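\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{mypro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Exact stability criteria and trapped states for delayed coherent feedback of an $N$-level ladder atom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a ladder-type $N$-level atom in a cavity, closed by a waveguide loop with delay, releases all of its excitations. The network is undriven, the rotating-wave approximation is made, the waveguide is dispersionless, and every transition of the ladder couples to the cavity. The number of levels, the delay and the detunings are arbitrary. Ding and Zhang gave a sufficient matrix inequality for the stability of a reduced delay equation for this network. We treat the full multi-photon dynamics and prove that, for any bounded number of excitations, it is exponentially stable if and only if neither dressed frequency of the lowest transition is resonant with the loop. The estimate is explicit and has the optimal order in the phase mismatch. Stability is uniform in the number of excitations if and only if the bare cavity frequency is non-resonant as well. At resonance we find all trapped states and prove exponential convergence to their span. The criterion extends to an array of parallel waveguides.
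\end{abstract}

\section{Introduction}
In coherent feedback, the field emitted by a quantum system is sent back to it without being measured~\cite{WM,Lloyd}. A waveguide provides such a channel for a cavity quantum electrodynamics (cavity-QED) system, and its round-trip time $\tau$ becomes a control parameter. Depending on $\tau$, the loop may retain excitations or let all of them escape. In the second case an excited multi-level atom serves as a multi-photon source.

With one excitation, the dynamics is a linear delay equation and is well understood. For a resonant two-level atom with coupling $\gamma$ to a cavity of frequency $\Delta_0$, undamped solutions occur when $(\Delta_0\pm\gamma)\tau\in2\pi\mathbb Z$~\cite{Carmele,Kabuss,Nemet}. With several excitations, the returning photons are entangled with an atom that has kept evolving. This regime can be simulated by cascaded copies of the system~\cite{Grimsmo,Whalen} or by matrix product states~\cite{Pichler}, and multi-photon scattering is known to populate single-excitation bound states~\cite{Calajo}.

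Two recent works give exact results on bound states with several excitations. Chang~\cite{Chang} excluded two-photon bound states in the continuum that feel the nonlinearity of a single Kerr mode, provided its spectral density has only isolated zeros. Giovine-L\'opez \emph{et al.}~\cite{GL} found all bound states of a chain of identical two-level atoms with delay at the Bragg condition. Neither work treats a general ladder or gives a stability estimate for the whole network.

The control-theoretic study of the present network is due to Ding and Zhang~\cite{DZ22,DZ}. In~\cite{DZ} they describe the vector $X(t)$ of amplitudes with an empty waveguide by an $N$-dimensional delay equation. Their main stability result~\cite[Proposition~7]{DZ} says that a linear matrix inequality (LMI) implies exponential stability of this equation in the presence of detunings. The condition is only sufficient, and it concerns only $X(t)$. We show below that the LMI has no solution for any parameters, and that the delay equation is already inexact for $N=3$.

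Here we replace that result by necessary and sufficient conditions for the full Schr\"odinger equation. Let $\Delta_0+\lambda_\pm$ be the two dressed frequencies of the lowest atomic transition. For a single lossless waveguide and nonzero atomic couplings, the results are as follows.
\begin{enumerate}
\item For any bounded number of excitations, the network is exponentially stable if and only if $(\Delta_0+\lambda_\pm)\tau\notin2\pi\mathbb Z$ for both signs. For an initially fully excited atom, the decay exponent is comparable to the squared phase mismatch (Proposition~\ref{pro:main}).
\item The constants can be chosen independently of the number of excitations if and only if, in addition, $\Delta_0\tau\notin2\pi\mathbb Z$ (Proposition~\ref{pro:uniform}).
\item All trapped states are given in closed form. This also decides exactly when $X(t)$ decays (Proposition~\ref{pro:trap}).
\end{enumerate}
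The main tool is an identity for removing one photon from the loop. It reduces every excitation sector to the single-excitation sector, with explicit constants. Bound states are also lowered inductively in~\cite{GL}, by removing atomic excitations. Dividing time into round trips is the method of steps, used for quantum feedback in~\cite{Grimsmo,Whalen}.

Section~\ref{sec:model} sets up the model and proves two lemmas. Section~\ref{sec:stab} contains the stability results, a three-level example and the comparison with~\cite{DZ}. Parallel waveguides are treated in Section~\ref{sec:par}, and Section~\ref{sec:con} gives a summary. We use units with $\hbar=1$, and inner products are antilinear in the first argument.

\section{Coherent feedback of an $N$-level atom through one waveguide}\label{sec:model}
Let $|l\rangle$, $0\le l\le N-1$, be the atomic levels and $a$ the cavity annihilation operator. The transition $l\to l-1$ has coupling $\gamma_l$ and detuning $\delta_l$. Put $\epsilon_0=0$ and $\epsilon_l=\delta_1+\dots+\delta_l$. In the frame rotating at the cavity frequency $\Delta_0$, the cavity-QED Hamiltonian is
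\begin{equation}
H=H_A-\Sigma a^\dagger-\Sigma^\dagger a,\qquad
H_A=\sum_l\epsilon_l|l\rangle\langle l|,\qquad
\Sigma=\sum_{l\ge1}\gamma_l|l-1\rangle\langle l| .
\end{equation}
Note that $[H,a]=\Sigma$. Write $|l,j\rangle$ for level $l$ with $j$ cavity photons, $\cK_m$ for the span of these vectors with $l+j=m$, and $\cK=\bigoplus_m\cK_m$. The eigenvalues of $H$ on $\cK_1$ are
\begin{equation}
\lambda_\pm=\tfrac12\Big(\delta_1\pm\sqrt{\delta_1^2+4\gamma_1^2}\Big).
\end{equation}

As shown in Appendix~\ref{app:model}, the waveguide coupling of~\cite{DZ} has the form
\begin{equation}\label{eq:int}
i\sqrt\kappa\,a\,[w(t)-\rho w(t-\tau)-\nu w'(t-\tau)]^\dagger+\mathrm{h.c.},\qquad \nu=\sqrt{1-|\rho|^2},
\end{equation}
where $w,w'$ are independent quantum white noises. One lossless waveguide corresponds to $\rho=e^{i\Delta_0\tau}$. We allow $|\rho|<1$, which describes propagation loss and is needed in Section~\ref{sec:par}. The following holds throughout.

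\begin{assumption}\label{ass}
$N\ge2$, $\gamma_1,\dots,\gamma_{N-1}>0$, $\delta_l\in\mathbb R$, $\kappa,\tau>0$ and $|\rho|\le1$. The field outside the loop starts in the vacuum.
\end{assumption}

A loop photon is labelled by the time in $[0,\tau]$ that remains before it returns. Let $\mathcal F$ be the symmetric Fock space over $L^2[0,\tau]$, with exponential vectors $e(f)$, vacuum $\Omega=e(0)$ and annihilation operators $b(k)e(f)=\langle k,f\rangle e(f)$. The state space of atom, cavity and loop is
\[
\cH=\cK\otimes\mathcal F=\bigoplus_{m\ge0}\cH_m ,
\]
where the number $\cN$ of stored excitations equals $m$ on $\cH_m$. The initial state in~\cite{DZ} is $\psi_*=|N-1,0\rangle\otimes\Omega$.

The evolution is an isometry $V_t:\cH\to\cH\otimes\mathcal O_t$. Here $\mathcal O_t$ is the Fock space over $L^2([0,t];\mathbb C^2)$, which holds the photons that have left. Put $M=iH+\kappa a^\dagger a$. For $0\le r\le\tau$, Appendix~\ref{app:model} gives
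\begin{equation}\label{eq:V}
\big\langle v\otimes e(g)\otimes e(h,h'),V_r(u\otimes e(f))\big\rangle
=\exp\Big\{\int_r^\tau\bar g(t-r)f(t)\dd t+\int_0^r(\rho\bar h+\nu\bar h')f\,\dd t\Big\}\langle v,Y(r)u\rangle,
\end{equation}
where $Y(0)=I$ and
\begin{equation}\label{eq:Y}
\dot Y=\big[-M+\sqrt\kappa\,\big(\bar g(t+\tau-r)-\bar h(t)\big)a+\sqrt\kappa\,\rho f(t)a^\dagger\big]Y .
\end{equation}
In \eqref{eq:Y} the operators are compressed to $\cK_0\oplus\dots\oplus\cK_n$. This cutoff has no effect on states with at most $n$ excitations. Longer times are reached by $V_{t+t'}=(V_{t'}\otimes I)V_t$, and we omit such identity factors from now on.

The sum of stored and emitted excitations is conserved. Hence, for a unit initial vector $\psi$,
\[
\cE(t)=\langle V_t\psi,\cN V_t\psi\rangle
\]
is nonincreasing. It will be our Lyapunov functional. Since $V_t^\dagger\cN V_t$ commutes with $\cN$, estimates proved in each $\cH_m$ are operator inequalities. They therefore apply to superpositions and to states entangled with earlier output.

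Define
\[
S(t)=(I\otimes\langle\Omega|)V_t,\qquad R_t\psi=V_t\psi-S(t)\psi\otimes\Omega,\qquad J(\psi)=\|R_{2\tau}\psi\|^2 .
\]
Then $S(t)$ is a contraction semigroup preserving each $\cH_m$, and $J$ is the probability that a photon leaves within two round trips. A state is \emph{trapped} if $R_t\psi=0$ for all $t$. The trapped states in $\cH_m$ form a closed $S(t)$-invariant subspace $\cB_m$. Put $\cB=\bigoplus_m\cB_m$.

\subsection{Example: one excitation}
Let $\psi=u\otimes\Omega+|0,0\rangle\otimes f\in\cH_1$. The first-order terms of \eqref{eq:V} give
\begin{equation}\label{eq:one}
\dot u=-iHu-\sqrt\kappa\,z(t)|0,1\rangle,\qquad z(t)=\phi(t)-\rho\phi(t-\tau),
\end{equation}
where $\phi(t)=\sqrt\kappa\langle0,1|u(t)\rangle$ for $t\ge0$ and $\phi(t)=f(t+\tau)$ for $t<0$. The loop wave function at time $t$ is $\phi(t-\tau+\cdot)$. The two output wave functions are $-z(t)$ and $\nu\phi(t-\tau)$, so
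\begin{equation}\label{eq:J1}
J(\psi)=\int_0^{2\tau}\big(|z(t)|^2+\nu^2|\phi(t-\tau)|^2\big)\dd t .
\end{equation}

\subsection{Relations between excitation sectors}
For $m\ge1$ define two constants, which come from finite matrices and do not depend on $\rho$:
\[
\theta_m=1-\big\|e^{-M\tau}|_{\cK_m}\big\|^2,\qquad
\chi=\lambda_{\min}\Big(\kappa\int_0^\tau e^{iHt}a^\dagger ae^{-iHt}\dd t\,\Big|_{\cK_1}\Big).
\]
Both are positive. Indeed, $\frac{\dd}{\dd t}\|e^{-Mt}u\|^2=-2\kappa\|ae^{-Mt}u\|^2$. If either constant vanished, some nonzero $u$ in the corresponding sector would satisfy $au=aHu=0$. Then $\Sigma u=[H,a]u=0$, which together with $au=0$ forces $u\in\cK_0$. Taking a trace also gives $\chi\le\kappa\tau/2$.

\begin{lemma}\label{lem:down}
Let $m\ge1$ and let $(k_i)$ be an orthonormal basis of $L^2[0,\tau]$.
\begin{enumerate}
\item[(a)] $b(k)\cB_m\subset\cB_{m-1}$ for every $k$.
\item[(b)] $\sum_iJ(b(k_i)\psi)\le3mJ(\psi)$ for $\psi\in\cH_m$.
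\item[(c)] $J(u\otimes\Omega)\ge\frac12\theta_m\|u\|^2$ for $u\in\cK_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=\tau$, the matrix $Y$ depends on $g,h$ only through $g-h$. So adding $\varepsilon(\rho k,\rho k,\nu k)$ to $(g,h,h')$, with $\varepsilon$ real, multiplies \eqref{eq:V} by $e^{\varepsilon\langle k,f\rangle}$. Differentiating at $\varepsilon=0$ gives
\begin{equation}\label{eq:key}
V_\tau b(k)=\big[\bar\rho\,b(k)+\bar\rho\,b_o(k)+\nu\,b_o'(k)\big]V_\tau ,
\end{equation}
where $b_o,b_o'$ annihilate photons in the two output channels. By iteration, $V_{j\tau}b(k)=Z_j(k)V_{j\tau}$, where $Z_j(k)$ is a linear combination of annihilation operators of the loop and the outputs. Since $Z_j(k)$ preserves $\cH\otimes\Omega$,
\[
\|R_{j\tau}b(k)\psi\|\le\|Z_j(k)R_{j\tau}\psi\| .
\]
As $\|R_t\psi\|$ is nondecreasing in $t$ for every $\psi$, this proves (a).

The operator $Z_2(k)$ involves five orthogonal channels, with coefficients $\bar\rho^2,\bar\rho^2,\bar\rho\nu,\bar\rho,\nu$. Their squared moduli add up to $1+|\rho|^2+|\rho|^4\le3$. Hence $\sum_iZ_2(k_i)^\dagger Z_2(k_i)$ is at most three times the photon number, and (b) follows.

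For $f=0$ and $r=\tau$, \eqref{eq:V} is independent of $h'$ and invariant under $(g,h)\mapsto(-h,-g)$. So the loop and the first output channel are nonempty with the same probability. Both are empty with probability $\|e^{-M\tau}u\|^2$. Therefore $2\|R_\tau(u\otimes\Omega)\|^2\ge\|u\|^2-\|e^{-M\tau}u\|^2$, which gives (c).
\end{proof}

The next lemma shows that the fully excited atom populates the modes of the lower sectors.

\begin{lemma}\label{lem:reach}
Let $0\le m\le N-1$, $s\in\mathbb C$ and $\ell\in\cH_m$. Suppose that $\langle\ell,S(t)\psi\rangle=e^{st}\langle\ell,\psi\rangle$ for all $\psi$ and $t$, and that $\langle\ell,|m,0\rangle\otimes\Omega\rangle\ne0$. Then there is $c>0$ such that
\[
\|(\langle\ell|\otimes I)V_t\psi_*\|\ge c\,e^{t\re s}\qquad(t\ge\tau).
\]
\end{lemma}

\begin{proof}
Put $k=N-1-m$. For $0<r\le\tau$, let $\Phi_r$ be the component in $\cH_m$ of $(I\otimes\langle e(-1,0)|)V_r\psi_*$. Expand \eqref{eq:Y}, with $f=0$ and $h=-1$, in its Dyson series.

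A term of $\Phi_r$ with $j$ loop photons has $k+j$ factors $\sqrt\kappa a$. The cavity starts empty, so the term vanishes unless it also has at least $k+j$ factors $i\Sigma a^\dagger$ from $-M$. All but $j$ of the time variables are integrated over $[0,r]$. The $j$-photon part of $\Phi_r$ is therefore $O(r^{2k+j})$.

For $j=0$, the coefficient of $r^{2k}/(2k)!$ is the sum of all words with $k$ letters $\sqrt\kappa a$ and $k$ letters $i\Sigma a^\dagger$, applied to $|N-1,0\rangle$. Each word gives a nonnegative multiple of $i^k|m,0\rangle$, and at least one is nonzero. So $r^{-2k}\Phi_r$ tends to a nonzero multiple of $|m,0\rangle\otimes\Omega$ as $r\to0$.

Fix $r$ with $\langle\ell,\Phi_r\rangle\ne0$. Test $V_t\psi_*$ against $\ell$, the output vector $e(-1,0)$ on $[0,r]$, and the output vacuum on $[r,t]$. The result is $e^{s(t-r)}\langle\ell,\Phi_r\rangle$, and the norm of the test vector does not depend on $t$.
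\end{proof}

\section{Coherent feedback control with arbitrary detunings}\label{sec:stab}
\subsection{Stability of the $N$-level network}
\begin{myDef}
The network is \emph{exponentially stable with $n$ excitations} if there are $C,\mu>0$ such that $\cE(t)\le Ce^{-\mu t}\cE(0)$ for all $t\ge0$ and all initial states in $\cH_0\oplus\dots\oplus\cH_n$. It is \emph{uniformly exponentially stable} if $C$ and $\mu$ can be chosen independently of $n$.
\end{myDef}

The relevant parameter is the mismatch
\begin{equation}\label{eq:D}
D=\min_\pm\big(1-\re(\rho e^{i\lambda_\pm\tau})\big)\in[0,2].
\end{equation}
For one lossless waveguide, $D=2\min_\pm\sin^2\big((\Delta_0+\lambda_\pm)\tau/2\big)$.

\begin{mypro}\label{pro:main}
Under Assumption~\ref{ass}, for every $n\ge1$, the network is exponentially stable with $n$ excitations if and only if $D>0$. More precisely:
\begin{enumerate}
\item[(a)] Every initial state with at most $n$ excitations satisfies
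\begin{equation}\label{eq:rate}
\cE(t)\le\Big(1-\frac{\eta_n}{n}\Big)^{\lfloor t/(2\tau)\rfloor}\cE(0),\qquad
\eta_n=\frac{\chi D}{(1+2\kappa\tau)^3}\prod_{m=2}^n\frac{\theta_m}{15m}.
\end{equation}
\item[(b)] For the initial state $\psi_*$, put $\Gamma=-\limsup_{t\to\infty}t^{-1}\ln\cE(t)$. There is $C\ge1$, depending on $H,\kappa,\tau$ but not on $\rho$, such that
\[
C^{-1}D\le\Gamma\le CD .
\]
If $D=0$, then $\cE(t)$ has a positive limit.
\end{enumerate}
\end{mypro}

\begin{proof}
(a) We may assume $D>0$. We prove by induction on $m\ge1$ that
\begin{equation}\label{eq:obs}
J(\psi)\ge\eta_m\|\psi\|^2\qquad(\psi\in\cH_m).
\end{equation}

Let $m=1$, and write $J=J(\psi)$ and $u=u(0)$. Put $\phi_0(t)=\sqrt\kappa\langle0,1|e^{-iHt}u\rangle$. By \eqref{eq:one} and \eqref{eq:J1},
\[
|\phi(t)-\phi_0(t)|\le\kappa\int_0^t|z|\le\kappa\sqrt{tJ}\qquad(0\le t\le2\tau).
\]
The seminorm defined by
\[
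[\phi]^2=\int_\tau^{2\tau}\big(|\phi(t)-\rho\phi(t-\tau)|^2+\nu^2|\phi(t-\tau)|^2\big)\dd t
\]
is at most $\sqrt2$ times the norm of $L^2[0,2\tau]$. Hence $[\phi_0]\le[\phi]+[\phi-\phi_0]\le(1+2\kappa\tau)\sqrt J$. On the other hand,
\[
[\phi_0]^2\ge\chi\big(\|(e^{-iH\tau}-\rho)u\|^2+\nu^2\|u\|^2\big)\ge2\chi D\|u\|^2 .
\]
On $[0,\tau]$ we have $(\rho f,\nu f)=(\phi,0)+(-z,\nu f)$, so $\|f\|\le\|\phi\|_{L^2[0,\tau]}+\sqrt J$. Thus
\begin{equation}\label{eq:uf}
2\chi D\|u\|^2\le(1+2\kappa\tau)^2J,\qquad
\|f\|\le\sqrt{\kappa\tau}\,\|u\|+(1+\kappa\tau)\sqrt J .
\end{equation}
The second bound gives $\|\psi\|^2\le(1+2\kappa\tau)\|u\|^2+2(1+\kappa\tau)^2J$. Since $\chi D\le\kappa\tau$,
\[
2\chi D\|\psi\|^2\le\big[(1+2\kappa\tau)^3+4\kappa\tau(1+\kappa\tau)^2\big]J\le2(1+2\kappa\tau)^3J .
\]
This is \eqref{eq:obs} for $m=1$.

Let $m\ge2$, and put $K=3m/\eta_{m-1}\ge6$. Write $\psi=u\otimes\Omega+\psi'$, where $\psi'$ has at least one loop photon. The induction hypothesis and Lemma~\ref{lem:down}(b) give
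\[
\|\psi'\|^2\le\sum_i\|b(k_i)\psi\|^2\le KJ(\psi).
\]
Since $\sqrt J$ is a seminorm bounded by the norm, Lemma~\ref{lem:down}(c) gives
\[
\sqrt{\theta_m/2}\,\|u\|\le\sqrt{J(\psi)}+\|\psi'\|\le(1+\sqrt K)\sqrt{J(\psi)}\le\sqrt{2KJ(\psi)} .
\]
Hence $\|\psi\|^2\le(1+4/\theta_m)KJ(\psi)\le5KJ(\psi)/\theta_m$, which is \eqref{eq:obs}.

For a unit vector in $\cH_m$ with $1\le m\le n$, we obtain $\cE(2\tau)\le m-J(\psi)\le(1-\eta_n/n)m$. Iteration and monotonicity give \eqref{eq:rate}.

(b) Part (a) with $n=N-1$ gives $\Gamma\ge\eta_n/(2n\tau)$, which is the lower bound. For the upper bound, let $s$ be a root of
\begin{equation}\label{eq:char}
(s+i\delta_1)(s+\kappa-\kappa\rho e^{-s\tau})+\gamma_1^2=0 ,
\end{equation}
and define $\ell\in\cH_1$ by
\[
\langle\ell,\psi\rangle=i\gamma_1\langle1,0|u\rangle+(s+i\delta_1)\Big[\langle0,1|u\rangle+\sqrt\kappa\,\rho\int_0^\tau e^{-sr}f(r)\dd r\Big].
\]
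Differentiation along \eqref{eq:one} shows that $\langle\ell,S(t)\psi\rangle=e^{st}\langle\ell,\psi\rangle$. By Lemma~\ref{lem:reach}, $\cE(t)\ge c'e^{2t\re s}$ for $t\ge\tau$ and some $c'>0$. So $\Gamma\le-2\re s$ for every root $s$.

Let $\lambda\in\{\lambda_+,\lambda_-\}$ attain the minimum in \eqref{eq:D}, and put $\omega=\rho e^{i\lambda\tau}$. Using $\lambda(\lambda-\delta_1)=\gamma_1^2$, we can write \eqref{eq:char} near $s=-i\lambda$ as
\[
\omega=e^{(s+i\lambda)\tau}\Big[1+\frac1\kappa\Big(s+\frac{\gamma_1^2}{s+i\delta_1}\Big)\Big]
=1+\tau_\lambda(s+i\lambda)+O(|s+i\lambda|^2),
\]
where $\tau_\lambda=\tau+(1+\lambda^2/\gamma_1^2)/\kappa>0$. Since $|1-\omega|^2\le2D$, the inverse function theorem gives, for small $D$, a root $s=-i\lambda+(\omega-1)/\tau_\lambda+O(D)$. Its real part is $O(D)$.

It remains to bound $\Gamma$ uniformly on the disc $|\rho|\le1$. For each $\rho$, the left side of \eqref{eq:char} is entire of order at most one and behaves like $s^2$ as $s\to+\infty$. By Hadamard's factorization theorem it has a zero. By Rouch\'e's theorem a nearby zero exists for nearby $\rho$, and compactness of the disc gives the bound.

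If $D=0$, then $s=-i\lambda$ is a root. So $\cE(t)$ stays away from zero for the initial state $\psi_*$, and also for the single-excitation state $\ell/\|\ell\|$. This completes (b) and proves that $D>0$ is necessary for every $n$.
\end{proof}

\begin{remark}
The condition $D>0$ does not involve $N$, $\kappa$ or the upper transitions, which influence only the rate. In particular, detunings move the unstable feedback phases but never create more than two. That the width of a single-excitation resonance is quadratic in the phase mismatch is familiar; see the discussion in~\cite{GL}. Proposition~\ref{pro:main} shows that no higher sector is slower by more than a factor independent of $\rho$.
\end{remark}

The constant in \eqref{eq:rate} deteriorates as $n$ grows. A bound independent of $n$ requires excluding one more phase.

\begin{mypro}\label{pro:uniform}
Under Assumption~\ref{ass}, the network is uniformly exponentially stable if and only if
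\[
\rho\notin\{e^{-i\lambda_+\tau},\,e^{-i\lambda_-\tau},\,1\}.
\]
\end{mypro}
\begin{proof}
For large photon numbers the atom is a bounded perturbation of the empty cavity. Appendix~\ref{app:uniform} makes this comparison and combines it with Proposition~\ref{pro:main}.
\end{proof}

\subsection{Trapped states of the $N$-level network}
For integers $p,q\ge0$, put $E_{p,q}=p\lambda_++q\lambda_-$.

\begin{myDef}
The pair $(p,q)$ is \emph{resonant} if $p=0$ or $\rho e^{i\lambda_+\tau}=1$, and also $q=0$ or $\rho e^{i\lambda_-\tau}=1$. It is \emph{admissible} if it is resonant, $p+q\le N-1$, and
\begin{equation}\label{eq:adm}
l\gamma_1^2\,(E_{p',q'}-\epsilon_l)=\gamma_l^2\,(E_{p',q'}-l\delta_1)
\end{equation}
whenever $0\le p'\le p$, $0\le q'\le q$ and $l=p'+q'\ge2$.
\end{myDef}

For formal variables $x,y$, put $\xi=x+y$, $\zeta=-\lambda_+x-\lambda_-y$ and
\begin{equation}\label{eq:v}
v(x,y)=\sum_{l=0}^{N-1}\sum_{j\ge0}\frac{\zeta^l\xi^j}{\gamma_1\cdots\gamma_l\sqrt{j!}}\,|l,j\rangle,\qquad
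f_\pm(s)=\sqrt\kappa\,e^{i\lambda_\pm(\tau-s)} .
\end{equation}
Let $\psi_{p,q}\in\cH_{p+q}$ be the coefficient of $x^py^q$ in $v(x,y)\otimes e(xf_++yf_-)$. The vector of amplitudes with an empty waveguide, in the interaction picture of~\cite{DZ}, is
\[
X(t)=e^{iH_At}(I\otimes\langle\Omega|)S(t)\psi_*\in\cK_{N-1}.
\]

\begin{mypro}\label{pro:trap}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] The vectors $\psi_{p,q}$ with $(p,q)$ admissible form an orthogonal basis of $\cB$, and $S(t)\psi_{p,q}=e^{-iE_{p,q}t}\psi_{p,q}$.
\item[(b)] For every initial state with a bounded number of excitations, the population outside $\cB$ tends to zero exponentially.
\item[(c)] For the initial state $\psi_*$, every admissible $\psi_{p,q}$ has a positive limiting population.
\item[(d)] If no admissible pair has $p+q=N-1$, then $X(t)$ tends to zero exponentially. Otherwise $\|X(t)\|$ has a positive limit.
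\end{enumerate}
\end{mypro}
\begin{proof}
Lemma~\ref{lem:down} fixes the photonic part of a trapped state, and what remains is a polynomial identity. The argument is carried out in Appendix~\ref{app:trap}.
\end{proof}

\begin{remark}
A harmonic ladder, with $\epsilon_l=l\delta_1$ and $\gamma_l^2=l\gamma_1^2$, satisfies all of \eqref{eq:adm}. Anharmonic ladders can also trap many excitations. For $(p,0)$, condition \eqref{eq:adm} reads $\gamma_l^2=\lambda_+(l\lambda_+-\epsilon_l)$ for $2\le l\le p$, and suitable detunings achieve this for any couplings. If $\gamma_2^2=2\gamma_1^2$, as for a Kerr oscillator, \eqref{eq:adm} forces $\delta_2=\delta_1$, in agreement with~\cite{Chang}.
\end{remark}

\subsection{Example: the resonant three-level atom}
Take $N=3$, $\delta_1=\delta_2=0$, $\rho=e^{i\Delta_0\tau}$ and $\gamma_2^2\ne2\gamma_1^2$, and start from $\psi_*$. Then $\lambda_\pm=\pm\gamma_1$, and \eqref{eq:adm} holds at $l=2$ only for the pair $(1,1)$. Consider the two phases $(\Delta_0\pm\gamma_1)\tau$.

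If neither lies in $2\pi\mathbb Z$, both photons leave. If exactly one does, one excitation is retained with positive probability, but never two. If both do, $\psi_{1,1}$ is trapped as well. Its empty-loop component is $\sqrt2|0,2\rangle-(2\gamma_1/\gamma_2)|2,0\rangle$, and $f_+\perp f_-$. Both excitations are then retained with probability
\[
\frac{|\langle\psi_{1,1},\psi_*\rangle|^2}{\|\psi_{1,1}\|^2}
=\frac{4\gamma_1^2}{4\gamma_1^2+\gamma_2^2(2+4\kappa\tau+\kappa^2\tau^2)} .
\]

For the values $\Delta_0=50$, $\gamma_1=\gamma_2=0.3$ and $\Delta_0\tau=2\pi$ used in~\cite{DZ}, we have $D\approx7.1\times10^{-4}>0$. The oscillation obtained there under the approximation $e^{-s\tau}\approx1$ is therefore a transient.

\subsection{Comparison with the reduced delay equation}
Let $\Pi=I-|N-1,0\rangle\langle N-1,0|$ on $\cK_{N-1}$. In our notation, the equation proposed for $X$ in~\cite[Eq.~(34)]{DZ} is
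\begin{equation}\label{eq:red}
\dot Z=A(t)Z(t)+BZ(t-\tau),\qquad
A(t)=-ie^{iH_At}(H-H_A)e^{-iH_At}-\kappa\Pi,\qquad B=\kappa e^{i\Delta_0\tau}\Pi .
\end{equation}
Let $\tilde A,\tilde B$ be the real forms of $A(0),B$. The hypotheses of Propositions~6 and~7 of~\cite{DZ} each imply that, for some $P,Q>0$ and $\beta>0$,
\begin{equation}\label{eq:LMI}
\begin{bmatrix}P\tilde A+\tilde A^\top P+Q&P\tilde B\\ \tilde B^\top P&-e^{-2\beta\tau}Q\end{bmatrix}<0 .
\end{equation}

\begin{mypro}
Under Assumption~\ref{ass}, inequality \eqref{eq:LMI} has no solution. Equation \eqref{eq:red} is exponentially stable for all continuous initial histories if and only if there is no eigenpair $Hu=Eu$ in $\cK_{N-1}$ such that $(\Delta_0+E-\epsilon_l)\tau\in2\pi\mathbb Z$ for every $l<N-1$ with $u_l:=\langle l,N-1-l|u\rangle\ne0$.
\end{mypro}

\begin{proof}
Put $\omega=e^{-i\Delta_0\tau}$. Over $\mathbb C$, the matrix $\tilde A+\omega\tilde B$ is similar to a direct sum with the skew-Hermitian block $A(0)+\omega B=-i(H-H_A)$. So it has an eigenvector $x$ whose eigenvalue has zero real part. At $(x,\omega x)$, the Hermitian form of \eqref{eq:LMI} equals $(1-e^{-2\beta\tau})x^\dagger Qx>0$. Thus \eqref{eq:LMI} fails.

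The function $e^{-iH_At}Z(t)$ obeys an autonomous retarded equation. Such an equation is exponentially stable exactly when all its characteristic roots have negative real part~\cite{Hale}. A root $s$ and its vector $u\ne0$ satisfy
\[
su=-iHu-\kappa\Pi\big(I-e^{(i\Delta_0-iH_A-s)\tau}\big)u ,
\]
and hence
\[
\re s\,\|u\|^2=-\kappa\sum_{l<N-1}|u_l|^2\big(1-\re e^{(i\Delta_0-i\epsilon_l-s)\tau}\big).
\]
If $\re s\ge0$, both sides must vanish. Then $s=-iE$ with $E$ real, the phase conditions hold, and $Hu=Eu$. Conversely, such an eigenpair gives the root $-iE$.
\end{proof}

\begin{remark}
For $N=2$, \eqref{eq:red} is equivalent to \eqref{eq:one}. For $N=3$ it is not exact. Take $\delta_1=\delta_2=0$, $\Delta_0\tau=2\pi$ and $\gamma_1\tau\notin2\pi\mathbb Z$, and let $u$ span the kernel of $H$ in $\cK_2$. Then $\langle u,Z(t)+\kappa\Pi\int_{t-\tau}^tZ\rangle$ is conserved, and it is nonzero for the constant history $|2,0\rangle$. So $Z$ does not decay, whereas $X$ decays exponentially by Proposition~\ref{pro:main}. Equation \eqref{eq:red} omits the evolution of the other excitations while a photon is in the loop.
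\end{remark}

\section{Coherent feedback through multiple parallel waveguides}\label{sec:par}
Following~\cite[Section~IV]{DZ}, couple the cavity to the first of $W$ waveguides and add the Hamiltonian $-\int\mathbf d_k^\dagger G_W\mathbf d_k\,\dd k$. Here $\mathbf d_k$ collects the annihilation operators of the $W$ waveguides. The matrix $G_W$ is Hermitian, tridiagonal and independent of $k$, with nonzero nearest-neighbor couplings. Let $g_1<\dots<g_W$ be its eigenvalues.

\begin{mypro}
Let the atom start in its highest level, with the cavity and the array empty. Under Assumption~\ref{ass}, all $N-1$ photons leave with probability one if and only if, for each sign, there is $j$ with
\[
(\Delta_0+g_j+\lambda_\pm)\tau\notin2\pi\mathbb Z .
\]
In that case $\cE(t)$ decays exponentially. If $W\ge2$ and $(g_W-g_1)\tau<2\pi$, the condition holds for every $\Delta_0$ and all detunings.
\end{mypro}

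\begin{proof}
By Appendix~\ref{app:model}, the coupling has the form \eqref{eq:int} with
\[
\rho=e^{i\Delta_0\tau}(e^{iG_W\tau})_{11}=\sum_j\pi_je^{i(\Delta_0+g_j)\tau},
\]
where $\pi_j$ is the squared modulus of the first entry of the $j$-th unit eigenvector. An eigenvector with zero first entry would vanish by the three-term recursion, so $\pi_j>0$. Also $\sum_j\pi_j=1$. Hence
\[
D=\min_\pm\sum_j\pi_j\big[1-\cos\big((\Delta_0+g_j+\lambda_\pm)\tau\big)\big],
\]
and Proposition~\ref{pro:main} applies. Under the last hypothesis, the phases for $j=1$ and $j=W$ cannot both lie in $2\pi\mathbb Z$.
\end{proof}

\section{Conclusion}\label{sec:con}
For an undriven ladder atom with nonzero couplings, the lowest transition decides whether the delayed feedback network empties. With one lossless waveguide, at most two feedback phases prevent exponential stability, and the trapped states at these phases are given by \eqref{eq:adm} and \eqref{eq:v}. The phase $\Delta_0\tau\in2\pi\mathbb Z$ does not by itself trap excitations, but it rules out a decay estimate uniform in their number. Parallel waveguides enter only through the return amplitude $\rho$. The estimate \eqref{eq:rate} has the optimal order in the mismatch $D$; we have not tried to optimize its dependence on the other parameters.

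\appendices
\section{Derivation of the round-trip evolution}\label{app:model}
In~\cite{DZ} the cavity--waveguide interaction is
\[
-\int_{\mathbb R}G(k,t)a^\dagger d_k\,\dd k+\mathrm{h.c.},\qquad
G(k,t)=G_0\sin(kL)e^{-i(ck-\Delta_0)t},\qquad\tau=2L/c .
\]
The phase of $G_0$ can be absorbed into $d_k$, so take $G_0>0$. Define
\[
w(t)=\sqrt{\frac{c}{2\pi}}\int_{\mathbb R}e^{-ikL}e^{-i(ck-\Delta_0)t}d_k\,\dd k .
\]
Then $[w(t),w^\dagger(t')]=\delta(t-t')$. Expanding the sine gives
\[
-\int G(k,t)d_k\,\dd k=-i\sqrt\kappa\,\big[w(t)-e^{i\Delta_0\tau}w(t-\tau)\big],\qquad\kappa=\frac{\pi G_0^2}{2c}.
\]
This is \eqref{eq:int} with $\rho=e^{i\Delta_0\tau}$. The expression for $\kappa$ in~\cite{DZ} differs by a factor $2\pi$, which does not affect any of our criteria.

For the array, pass to the interaction picture of $G_W$ as well. Define $\mathbf w(t)$ by the same formula, with $e^{iG_Wt}\mathbf d_k$ in place of $d_k$. Its components are independent white noises, and the cavity couples to the first component of $\mathbf w(t)-e^{i\Delta_0\tau}e^{iG_W\tau}\mathbf w(t-\tau)$. This is \eqref{eq:int} with $w=w_1$, $\rho=e^{i\Delta_0\tau}(e^{iG_W\tau})_{11}$, and $w'$ a normalized combination of $w_2,\dots,w_W$.

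For $0\le t\le r\le\tau$, the noises $w(t)$ and $\rho w(t-\tau)+\nu w'(t-\tau)$ are independent. Let $B_1,B_2$ be their time integrals. As usual for a white-noise coupling, the Schr\"odinger equation is understood in its It\^o form
\[
\dd U=\big[-M\dd t+\sqrt\kappa\,a(\dd B_1^\dagger-\dd B_2^\dagger)-\sqrt\kappa\,a^\dagger(\dd B_1-\dd B_2)\big]U,\qquad U(0)=I .
\]
After compression to $\cK_0\oplus\dots\oplus\cK_n$, the coefficients are bounded.

We use the following theorem of Hudson and Parthasarathy~\cite{HP}. Let $L_j$ be bounded, $H$ bounded and self-adjoint, and $M=iH+\frac12\sum_jL_j^\dagger L_j$. Then the equation $\dd U=[-M\dd t+\sum_j(L_j\dd B_j^\dagger-L_j^\dagger\dd B_j)]U$, $U(0)=I$, has a unique solution, which is a unitary cocycle. Its matrix elements are
\[
\langle v\otimes e(\mathbf g),U(t)\,u\otimes e(\mathbf f)\rangle=e^{\langle\mathbf g,\mathbf f\rangle}\langle v,Y(t)u\rangle,\qquad
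\dot Y=\Big[-M+\sum_j(\bar g_jL_j-f_jL_j^\dagger)\Big]Y,\quad Y(0)=I .
\]

Here $L_1=-L_2=\sqrt\kappa a$. If the loop is in the state $e(f)$, then on $[0,r]$ channel 1 has amplitude $0$ and channel 2 has amplitude $\rho f$. The uncoupled noise $\nu w(t-\tau)-\bar\rho w'(t-\tau)$ has amplitude $\nu f$. The last two never return and form $\mathcal O_r$. At time $r$, an old loop photon with label $t>r$ has label $t-r$, and a photon emitted into channel 1 at time $t$ has label $t+\tau-r$. This gives \eqref{eq:V} and \eqref{eq:Y}.

The cocycle property gives $V_{r+r'}=V_{r'}V_r$ for $r+r'\le\tau$, so composition defines $V_t$ consistently for all $t$. Formula \eqref{eq:V} is unchanged when every excitation is multiplied by a common phase, which proves conservation of their number. Finally, each factor $a^\dagger$ in \eqref{eq:Y} that raises the cavity-QED excitation number comes with a factor $f$. A state with at most $n$ excitations therefore never meets the cutoff.

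\section{Proof of Proposition~\ref{pro:uniform}}\label{app:uniform}
Let $T$ be the map on $\mathbb C\oplus L^2[0,\tau]$ given by
\[
T(u,f)=(u(\tau),\sqrt\kappa\,u(\cdot)),\qquad
u(r)=e^{-\kappa r}u+\sqrt\kappa\,\rho\int_0^re^{-\kappa(r-t)}f(t)\dd t .
\]
It is one round trip of \eqref{eq:one} with the atom removed. Thus $T$ is a contraction, and the loss of squared norm under $T^2$ is \eqref{eq:J1}. The derivation of \eqref{eq:uf} applies with $H=0$, $\chi=\kappa\tau$ and $D=1-\re\rho$. Hence $\sigma:=\|T^2\|<1$ when $\rho\ne1$.

Define $b_t\psi$ by $b(k)\psi=\int\bar k(t)b_t\psi\,\dd t$, and put
\[
\Xi\psi=(a\psi,\ t\mapsto b_t\psi)\in(\mathbb C\oplus L^2[0,\tau])\otimes\cH .
\]
For a unit vector, $\|\Xi\psi\|^2$ is the mean number of photons in the cavity and the loop.

Let $\psi\in\cH_m$, and choose the cutoff above $m$. Below the cutoff, the commutator of $a$ with the generator in \eqref{eq:Y} is $i\Sigma-\kappa a+\sqrt\kappa\rho f$. For a cavity-QED operator $O$, the matrix elements of $V_{r-t}OV_t$ are given by \eqref{eq:V} with $Y(r)Y(t)^{-1}OY(t)$ in place of $Y(r)$. Variation of constants for $aY$, and differentiation of \eqref{eq:V} with respect to $g$, therefore give the Langevin and input--output relations (compare~\cite{GC})
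\begin{align*}
aV_r\psi&=V_r\Big[e^{-\kappa r}a\psi+\sqrt\kappa\,\rho\int_0^re^{-\kappa(r-t)}b_t\psi\,\dd t\Big]
+i\int_0^re^{-\kappa(r-t)}V_{r-t}\Sigma V_t\psi\,\dd t,\\
b_rV_\tau\psi&=\sqrt\kappa\,V_{\tau-r}\,aV_r\psi\qquad\text{for almost every }r\in[0,\tau].
\end{align*}
The integral containing $\Sigma$ has norm at most $\tau\|\Sigma\|\|\psi\|$. So
\[
\|\Xi V_\tau-(T\otimes V_\tau)\Xi\|\le C_0:=\tau\|\Sigma\|\sqrt{1+\kappa\tau}
\]
on every $\cH_m$. Different sectors have orthogonal images, so the same bound holds on their sum. Since $T$ is a contraction and $V_\tau$ an isometry, iteration yields
\begin{equation}\label{eq:cmp}
\|\Xi V_{j\tau}\psi-(T^j\otimes V_{j\tau})\Xi\psi\|\le jC_0\|\psi\| .
\end{equation}

Suppose that $D>0$ and $\rho\ne1$. The atom holds at most $N-1$ excitations. For a unit vector in $\cH_m$, \eqref{eq:cmp} therefore gives
\[
\cE(2\tau)\le(\sigma\sqrt m+2C_0)^2+N-1\le\tfrac12(1+\sigma^2)m
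\]
for all $m$ larger than some $m_0\ge1$. For $m\le m_0$, Proposition~\ref{pro:main} gives $\cE(2\tau)\le(1-\eta_{m_0}/m_0)m$. Thus $\cE$ contracts by a fixed factor every two round trips, and stability is uniform.

If $D=0$, stability fails by Proposition~\ref{pro:main}. If $\rho=1$, the unit vector $\varphi$ proportional to $(1,\sqrt\kappa)$ satisfies $T\varphi=\varphi$. Let $\psi_m$ have the atom in its ground state and $m$ photons in the mode $\varphi$. Then $\Xi\psi_m=\sqrt m\,\varphi\otimes\psi_{m-1}$, and \eqref{eq:cmp} gives $\sqrt{\cE(j\tau)}\ge\sqrt m-jC_0$. For each fixed $j$, the ratio $\cE(j\tau)/\cE(0)$ tends to $1$ as $m\to\infty$. This excludes uniform stability. \qed

\section{Proof of Proposition~\ref{pro:trap}}\label{app:trap}
If $D>0$, then $\cB=\cH_0$ by \eqref{eq:obs}, and only $(0,0)$ is admissible. So (a) holds in that case. In Steps 1--3 we assume $D=0$, which implies $|\rho|=1$.

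\emph{Step 1: the photonic part.} Let $\psi\in\cB_1$. Then $z=0$ in \eqref{eq:one}, so for $t\ge0$ the function $\phi$ is a combination of $e^{-i\lambda_\pm t}$. The relation $\phi(t)=\rho\phi(t-\tau)$ leaves only the frequencies with $\rho e^{i\lambda_\pm\tau}=1$. The loop wave function $\bar\rho\phi|_{[0,\tau]}$ is thus a combination of the corresponding $f_\pm$.

For $\psi\in\cB_m$, define the symmetric function $F_\psi$ by
\[
b(k_1)\cdots b(k_m)\psi=\langle k_1\otimes\dots\otimes k_m,F_\psi\rangle\,|0,0\rangle\otimes\Omega
\]
for all $k_1,\dots,k_m$. The map $\psi\mapsto F_\psi$ is injective, by induction on $m$. Indeed, if $F_\psi=0$, then Lemma~\ref{lem:down}(a) and the induction hypothesis give $b(k)\psi=0$ for all $k$. So the loop is empty, and $\psi=0$ by Lemma~\ref{lem:down}(c).

Removing $m-1$ photons from $\psi$ gives a vector in $\cB_1$. Hence, in one variable and so by symmetry in each, $F_\psi$ lies in the span of those $f_\pm$ with $\rho e^{i\lambda_\pm\tau}=1$. Put $f=xf_++yf_-$, and let $F_{p,q}$ be the coefficient of $x^py^q$ in $f^{\otimes(p+q)}$. Then $F_\psi$ is a combination of the $F_{p,q}$ with $(p,q)$ resonant and $p+q=m$.

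Let $0<r<\tau$. By \eqref{eq:V}, $b(k)S(r)=S(r)b(k(\cdot-r))$ when $k$ is supported in $[0,\tau-r]$. So
\[
F_{S(r)\psi}(s_1,\dots,s_m)=F_\psi(s_1+r,\dots,s_m+r)\quad\text{on }[0,\tau-r]^m .
\]
Both sides are exponential polynomials. Thus $S(r)$ acts on $\{F_\psi:\psi\in\cB_m\}$ as the restriction of the diagonal map $F_{p,q}\mapsto e^{-iE_{p,q}r}F_{p,q}$. For small $r$ its eigenvalues are distinct, so this invariant subspace is spanned by some of the $F_{p,q}$.

Consequently there is a set $\mathcal I$ of resonant pairs such that the spaces $\cB_m$ are spanned by vectors $\hat\psi_{p,q}$, $(p,q)\in\mathcal I$, with
\[
F_{\hat\psi_{p,q}}=F_{p,q},\qquad S(t)\hat\psi_{p,q}=e^{-iE_{p,q}t}\hat\psi_{p,q}.
\]
The function belonging to $b(k)\hat\psi_{p,q}$ is $\langle k,f_+\rangle F_{p-1,q}+\langle k,f_-\rangle F_{p,q-1}$, where terms with a negative index are omitted. So $\mathcal I$ is a \emph{lower set}, that is, it is closed under decreasing $p$ or $q$. Moreover,
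\[
b(k)\hat\psi_{p,q}=\langle k,f_+\rangle\hat\psi_{p-1,q}+\langle k,f_-\rangle\hat\psi_{p,q-1}.
\]

Write $\equiv$ for equality of the coefficients of $x^py^q$ with $(p,q)\in\mathcal I$. For a lower set, this relation is preserved under multiplication by power series. A vector is determined by its empty-loop component and its images under all $b(k)$. Induction on $p+q$ therefore gives
\[
\sum_{\mathcal I}\hat\psi_{p,q}x^py^q\equiv\Psi(x,y):=\hat v(x,y)\otimes e(f),
\]
where $\hat v=\sum_{\mathcal I}\hat v_{p,q}x^py^q$, $\hat v_{p,q}\in\cK_{p+q}$ and $\hat v_{0,0}=|0,0\rangle$.

\emph{Step 2: reduction to algebra.} Let $\mathcal I$ be any lower set of resonant pairs, and let $\hat v$ and $\Psi$ be of the above form. Put
\[
x_t=xe^{-i\lambda_+t},\qquad y_t=ye^{-i\lambda_-t},\qquad\cL=\lambda_+x\partial_x+\lambda_-y\partial_y .
\]
We claim that $S(r)\Psi(x,y)\equiv\Psi(x_r,y_r)$ for all $r\in[0,\tau]$ if and only if
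\begin{equation}\label{eq:alg}
a\hat v\equiv\xi\hat v,\qquad H\hat v\equiv\cL\hat v .
\end{equation}

By resonance, $\rho f(t)\equiv f(t+\tau)=\sqrt\kappa(x_t+y_t)$. Test the first relation of the claim against $e(g)$, using \eqref{eq:V} with $h=h'=0$. Cancel the common factor $\exp\int_r^\tau\bar g(t-r)f(t)\dd t$, and write $\tilde g(t)=\bar g(t+\tau-r)$. The relation becomes
\[
Y(r)\hat v(x,y)\equiv\hat v(x_r,y_r)\exp\Big(\sqrt\kappa\int_0^r\tilde g(t)(x_t+y_t)\dd t\Big).
\]
This holds for all $r$ and $\tilde g$ exactly when the right side solves \eqref{eq:Y}. That requirement reads
\[
i(H-\cL)\hat v+\big(\kappa a^\dagger-\sqrt\kappa\,\tilde g(t)\big)(a-\xi)\hat v\equiv0\quad\text{at }(x_t,y_t).
\]
Since $\tilde g$ is arbitrary, it is equivalent to \eqref{eq:alg}.

\emph{Step 3: solution of \eqref{eq:alg}.} We have $\cL\xi=-\zeta$. From $\lambda_\pm^2=\delta_1\lambda_\pm+\gamma_1^2$ we also have $\cL\zeta=\delta_1\zeta-\gamma_1^2\xi$. If \eqref{eq:alg} holds, then
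\[
\Sigma\hat v=[H,a]\hat v\equiv\xi\cL\hat v-\cL(\xi\hat v)=\zeta\hat v .
\]
Applying $\langle0,0|\Sigma^la^j=\gamma_1\cdots\gamma_l\sqrt{j!}\,\langle l,j|$ shows that $\hat v\equiv v$, with $v$ as in \eqref{eq:v}. Also $\zeta^N\equiv0$, because $\Sigma^N=0$. Since $\lambda_\pm\ne0$, every monomial of degree $N$ occurs in $\zeta^N$. So $p+q\le N-1$ on $\mathcal I$.

Suppose now that $p+q\le N-1$ on $\mathcal I$. We always have $av=\xi v$. The $|l,j\rangle$ component of $(H-\cL)v$ has degree $l+j$, so only $l+j\le N-1$ matters. It vanishes for $l=0$. For $l\ge1$, after multiplication by $\gamma_1\cdots\gamma_l\sqrt{j!}$, it equals
\[
\epsilon_l\zeta^l\xi^j-j\zeta^{l+1}\xi^{j-1}-\gamma_l^2\zeta^{l-1}\xi^{j+1}-\cL(\zeta^l\xi^j)
=\xi^j\Big[\epsilon_l-\cL+\frac{\gamma_l^2}{l\gamma_1^2}(\cL-l\delta_1)\Big]\zeta^l .
\]
These expressions are $\equiv0$ for all $j$ exactly when they are for $j=0$. Every monomial $x^py^q$ of degree $l$ occurs in $\zeta^l$, and $\cL$ multiplies it by $E_{p,q}$. The condition is thus \eqref{eq:adm} for every pair in $\mathcal I$; for $l=1$ it is automatic.

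It follows that the set $\mathcal I$ of Step 1 consists of admissible pairs and that $\hat\psi_{p,q}=\psi_{p,q}$. Conversely, the admissible pairs form a lower set on which $v$ satisfies \eqref{eq:alg}. By Step 2, the corresponding $\psi_{p,q}$ satisfy $S(t)\psi_{p,q}=e^{-iE_{p,q}t}\psi_{p,q}$, so they are trapped. They are nonzero, because for $m=p+q$
\begin{equation}\label{eq:top}
\big\langle|m,0\rangle\otimes\Omega,\psi_{p,q}\big\rangle=\binom mp\frac{(-\lambda_+)^p(-\lambda_-)^q}{\gamma_1\cdots\gamma_m}\ne0 .
\end{equation}
An eigenvector of a contraction with an eigenvalue of modulus one is also an eigenvector of the adjoint. Since the energies within a sector are distinct, the $\psi_{p,q}$ are orthogonal. This proves (a), and it shows that $\cB_m$ reduces $S(t)$.

\emph{Step 4: convergence.} For $r=\tau$ and $h=h'=0$, the exponential factor in \eqref{eq:V} equals $1$. By the Dyson series of \eqref{eq:Y}, each block of $S(\tau)$ between fixed loop photon numbers is an integral operator with a bounded kernel on a bounded set. So $S(\tau)$ is compact on $\cH_m$. An eigenvector with an eigenvalue of modulus one is trapped. Hence the spectral radius on $\cH_m\ominus\cB_m$ is less than one, and $S(t)$ decays exponentially there.

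Fix $n\ge1$, and choose $t_0$ with $\|S(t_0)\|^2\le\frac12$ on $\cH_m\ominus\cB_m$ for all $m\le n$. Let $\cN'$ equal $\cN$ on $\cB^\perp$ and zero on $\cB$. The positive operator $V_t^\dagger\cN'V_t$ vanishes on $\cB$ and is at most $\cN'$. For $t=t_0$ it is at most $m-\frac12$ on $\cH_m\ominus\cB_m$. Therefore
\[
V_{t_0}^\dagger\cN'V_{t_0}\le\Big(1-\frac1{2n}\Big)\cN'\quad\text{on }\cH_0\oplus\dots\oplus\cH_n .
\]
As $\cH_0\subset\cB$, the operator $\cN'$ dominates the projection onto $\cB^\perp$. This proves (b).

Each admissible $\psi_{p,q}$ is an eigenvector of $S(t)^\dagger$ with an eigenvalue of modulus one, so its population is nondecreasing. By \eqref{eq:top} and Lemma~\ref{lem:reach}, the limit is positive for the initial state $\psi_*$. This proves (c).

Finally, up to an exponentially small error,
\[
e^{-iH_At}X(t)=\sum_{\substack{(p,q)\text{ admissible}\\p+q=N-1}}\frac{\langle\psi_{p,q},\psi_*\rangle}{\|\psi_{p,q}\|^2}\,e^{-iE_{p,q}t}\,v_{p,q},
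\]
where $v_{p,q}$ is the coefficient of $x^py^q$ in $v$. By \eqref{eq:alg}, these vectors are eigenvectors of $H$ with distinct eigenvalues, hence orthogonal. By \eqref{eq:top}, every term is nonzero. This proves (d). \qed

\end{document}
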